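# An explicit Lyapunov function for persistently exciting finite differences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teel proved asymptotic stability of a subgradient inclusion whose gain is continuous, periodic, symmetric positive semidefinite and persistently exciting. The cost is locally Lipschitz and regular, and has a compact sublevel set with no stationary points above a target level. He then invoked a converse Lyapunov theorem to obtain a finite difference algorithm. Under the same assumptions we give a Lyapunov function by a formula and verify its decrease by completing a square. This one inequality proves the stability theorem. It also proves that the algorithm, which uses a gain of rank at most one, converges from the sublevel set to any prescribed neighborhood of the target set when the probes are small and the steps are small and not summable.

## 1 Introduction

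### 1.1 Background

A finite difference of a locally Lipschitz function $f$ along a vector $v$ measures $v^T\xi$ for some nearby generalized gradient $\xi$. In [14], Teel used this fact to relate a derivative-free minimization algorithm to the inclusion

$$\dot x\in-\omega(\varphi)\,\partial f(x),\qquad \dot\varphi\in[a,b]. \tag{1}$$

The matrix $\omega(\varphi)$ may be singular, so $f$ need not decrease at every instant. The main theorem there, [14, Proposition 1], states that a generalized persistency of excitation (GPE) condition nevertheless gives asymptotic stability. Its proof follows a trajectory through infinitely many time windows near an accumulation point. Convergence of the algorithm is then drawn from the converse Lyapunov theory of [15].

General tools offer a second route. Stability can be obtained from an invariance principle for inclusions [1]. It can be transferred to the iterates by showing that they track exact solutions, which rests on the Arzelà–Ascoli theorem and a closure theorem for inclusions. See [7] for the general theory and [4, 8, 9] for recent arguments of this kind in optimization.

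### 1.2 Contribution

We replace both stages by one calculation, under the assumptions of [14] (Assumptions 1 and 2 below). We define a function $g(x,\varphi)\ge0$ that measures the excitation lying ahead of the angle $\varphi$. GPE says that $g$ is positive. The idea is that, along (1),

$$\dot f\le-|\dot x|^2/M,\qquad \dot g\ge ag-(1+b)|\dot x|,$$

where $M$ bounds $\omega$. So $g$ grows exponentially unless $x$ moves, and motion lowers $f$. Completing a square shows that

$$V=f-\nu g^2\qquad\text{satisfies}\qquad \dot V\le-a\nu g^2$$

for all small $\nu\geq 0$. This gives [14, Proposition 1] in a few lines. The same inequality, used at a single maximum point, gives convergence of the algorithm.

Several ingredients are borrowed. Adding an integral of the excitation to a weak Lyapunov function is the strictification method of Mazenc and Malisoff [11, 12]. The exponential weight comes from the auxiliary functions of Loría, Panteley, Popović and Teel [10]. Our function $\ell$ is a Pasch–Hausdorff envelope [13, Chapter 9]. Using regularity backward in time is taken from [14, (24)]. Lipschitz Lyapunov functions for difference inclusions were studied in [16], and arguing at a maximum point is familiar from numerical schemes for viscosity solutions [2]. What we add is a choice of $g$ that works for the discontinuous, set-valued map $\partial f$, and the resulting proofs.

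Section 2 fixes notation. Section 3 turns GPE into the function $g$, and Section 4 proves the Lyapunov inequality. Section 5 derives the results for the inclusion and the algorithm. Section 6 compares the argument with earlier ones.

## 2 Definitions

We write $\overline{\mathcal B}$ for the closed unit ball and $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$.

A set-valued map satisfies the **basic conditions** on an open set if it is upper semicontinuous there, with nonempty, compact, convex values. Such a map is locally bounded and has a closed graph. **Solutions** of the associated inclusion are locally absolutely continuous. They exist from every point, and a maximal solution that stays in a compact subset of the domain is defined for all $t\ge0$ [6, §7].

A compact set $\mathcal A$ is **stable** if every neighborhood of it contains another from which all maximal solutions exist for all $t\geq0$ and stay in the first. Its **basin of attraction** consists of the points from which all maximal solutions exist for all $t\geq0$ and tend to $\mathcal A$. It is **asymptotically stable** if it is stable and its basin is a neighborhood of it.

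For a locally Lipschitz $f:\mathbb R^n\to\mathbb R$, the Clarke **generalized gradient** $\partial f$ satisfies the basic conditions [5, §2.1]. A point $x$ is **stationary** if $0\in\partial f(x)$. The function is **regular** if, for all $x$ and $u$,

$$f(x+hu)=f(x)+h\max_{\xi\in\partial f(x)}\xi^Tu+o(h)\qquad(h\to0^+). \tag{2}$$

For the algorithm we also need the **mean value theorem** [5, Theorem 2.3.7]: $f(x')-f(x'')=\xi^T(x'-x'')$ for some $\xi\in\partial f(y)$, with $y$ on the segment from $x'$ to $x''$.

## 3 A measure of persistency of excitation

The hypotheses are Assumptions 2 and 3 of [14].

**Assumption 1** *The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and regular. The numbers $\underline f<\overline f$ are such that*

1. *$\mathcal C_1:=\{f\le\overline f\}$ is compact,*
2. *$\mathcal A_1:=\{f\le\underline f\}$ is nonempty,*
3. *no point of $\mathcal C_1\setminus\mathcal A_1$ is stationary.*

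**Assumption 2 (GPE)** *The function $\omega:\mathbb R\to\mathbb R^{n\times n}$ is continuous and $2\pi$-periodic, with symmetric positive semidefinite values. For each $x\in\mathcal C_1\setminus\mathcal A_1$ there is $\kappa>0$ such that every measurable $z:[0,2\pi]\to\partial f(x)$ satisfies*

$$\int_0^{2\pi}z(\theta)^T\omega(\theta)z(\theta)\,d\theta\ge\kappa. \tag{3}$$

Both assumptions hold from now on, and $0<a\le b$ are fixed. Choose $M>0$ with $\omega(\theta)\le MI$ for all $\theta$. Then $\omega^2\le M\omega$, that is,

$$\xi^T\omega(\theta)\xi\ge|\omega(\theta)\xi|^2/M. \tag{4}$$

Define

$$\ell(x,\theta):=\min_{y\in\mathbb R^n,\ \xi\in\partial f(y)}\big(|\omega(\theta)\xi|+|x-y|\big),\qquad g(x,\theta):=\int_\theta^\infty e^{\theta-s}\,\ell(x,s)\,ds. \tag{5}$$

The choice $y=x$ gives

$$0\le\ell(x,\theta)\le|\omega(\theta)\xi|\qquad\forall\,\xi\in\partial f(x). \tag{6}$$

Hence, for $x$ in a bounded set, only a fixed compact part of the graph of $\partial f$ competes in (5). So the minimum is attained and $\ell$ is continuous. The function $\ell$ is periodic in $\theta$ and $1$-Lipschitz in $x$, and $g\geq0$ inherits both properties. Differentiation gives

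$$\partial g/\partial\theta=g-\ell. \tag{7}$$

In particular, $g$ is locally Lipschitz.

**Lemma 1** *If $x\in\mathcal C_1\setminus\mathcal A_1$, then $g(x,\theta)>0$ for all $\theta$.*

**Proof.** Otherwise $\ell(x,\cdot)\equiv0$, by continuity and periodicity. Then for each $s$ there is $\xi_s\in\partial f(x)$ with $\omega(s)\xi_s=0$. Partition $[0,2\pi]$ at points $s_j$ and put $z=\xi_{s_j}$ on $[s_j,s_{j+1})$. There $z^T\omega(\theta)z=z^T(\omega(\theta)-\omega(s_j))z$, which tends uniformly to zero with the mesh. This contradicts (3). ■

## 4 The Lyapunov inequality

Write (1) as $\dot q\in G(q)$, where $q=(x,\varphi)\in\mathbb R^n\times\mathbb R$ and

$$G(x,\varphi):=\big(-\omega(\varphi)\partial f(x)\big)\times[a,b].$$

The map $G$ satisfies the basic conditions. Put

$$V_\nu(x,\varphi):=f(x)-\nu\,g(x,\varphi)^2,\qquad \nu_0:=\frac{a}{M(1+b)^2}.$$

Each $V_\nu$ is locally Lipschitz and periodic in $\varphi$.

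**Lemma 2** *For $\nu\in[0,\nu_0]$, $p\in\mathbb R^{n+1}$ and $w\in G(p)$,*

$$V_\nu(p-hw)-V_\nu(p)\ge h\,a\nu\,g(p)^2+o(h)\qquad(h\to0^+). \tag{8}$$

**Proof.** Write $p=(x,\theta)$ and $w=(-u,\rho)$, with $u=\omega(\theta)\xi$, $\xi\in\partial f(x)$ and $\rho\in[a,b]$. Then $p-hw=(x+hu,\theta-h\rho)$. Abbreviate $g(p)$ and $\ell(p)$ to $g$ and $\ell$. By (2) and (4),

$$f(x+hu)-f(x)\ge h|u|^2/M+o(h).$$

By the Lipschitz property in $x$, then (7), then (6),

$$\begin{aligned}0\le g(p-hw)&\le g+h|u|-h\rho(g-\ell)+o(h)\\&\le g-h\big(ag-(1+b)|u|\big)+o(h).\end{aligned}$$

Square the last estimate, multiply by $\nu$ and subtract. The left side of (8) is then at least $hQ+o(h)$, where

$$Q=\frac{|u|^2}{M}-2\nu(1+b)g|u|+2a\nu g^2\ \ge\ \big(2a\nu-M\nu^2(1+b)^2\big)g^2\ \ge\ a\nu g^2.\qquad■$$

## 5 Optimization by GPE finite differences

For $0<\eta\le\overline f-\underline f$, the sets $\mathcal L_\eta:=\{f\le\underline f+\eta\}$ are nested compact neighborhoods of $\mathcal A_1$ whose intersection is $\mathcal A_1$. Every neighborhood of $\mathcal A_1$ therefore contains one of them.

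### 5.1 The inclusion result

The next statement is [14, Proposition 1], in which a planar oscillator generates the angle. For $\zeta=r(\sin\varphi,\cos\varphi)^T$ with $r>0$, let $P(\zeta):=\varphi \bmod 2\pi$.

**Theorem 1** *Under Assumptions 1 and 2, and for $0<a\le b$, the map*

$$F(x,\zeta):=\begin{bmatrix}-\omega(P(\zeta))\,\partial f(x)\\[2pt] \left([a,b]\begin{bmatrix}0&1\\-1&0\end{bmatrix}+(1-|\zeta|^2)I\right)\zeta\end{bmatrix}$$

*satisfies the basic conditions on $\mathbb R^n\times(\mathbb R^2\setminus\{0\})$. For $(\dot x,\dot\zeta)\in F(x,\zeta)$, the set $\mathcal A_1\times S^1$ is asymptotically stable, and its basin of attraction contains $\mathcal C_1\times(\mathbb R^2\setminus\{0\})$.*

**Proof.** The basic conditions hold because they hold for $\partial f$ and $\omega\circ P$ is continuous. In polar coordinates, $\dot r=r(1-r^2)$, so $r$ moves monotonically toward $1$, and $q=(x,\varphi)$ solves $\dot q\in G(q)$.

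For almost every $t$, both $q$ and $V_\nu\circ q$ are differentiable and $q(t-h)=q(t)-h\dot q(t)+o(h)$. Lemma 2 then gives

$$\frac{d}{dt}V_\nu(q(t))\le-a\nu\,g(q(t))^2. \tag{9}$$

Take $\nu=0$. Then $f(x(t))$ is nonincreasing, so $\mathcal C_1$ and every $\mathcal L_\eta$ are forward invariant. Hence maximal solutions with $x(0)\in\mathcal C_1$ exist for all $t\geq 0$, and $\mathcal A_1\times S^1$ is stable.

Take $\nu=\nu_0$. By Lemma 1, compactness and periodicity, $g$ has a positive lower bound on $\{\underline f+\eta\le f\le\overline f\}\times\mathbb R$. Since $V_{\nu_0}$ is bounded on $\mathcal C_1\times\mathbb R$, (9) forces $x(t)$ into $\mathcal L_\eta$ in finite time. As $\eta$ is arbitrary, $|x(t)|_{\mathcal A_1}\to0$. ■

### 5.2 Perturbed solutions

An **$\varepsilon$-solution** is a solution, on an interval starting at $0$, of

$$\dot q\in\overline{\mathrm{co}}\,G(q+\varepsilon\overline{\mathcal B})+\varepsilon\overline{\mathcal B}.$$

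Such solutions may leave $\mathcal C_1$, so we need a margin. The set where $f(x)<\overline f$ or $\min_\theta g(x,\theta)>0$ is open, and it contains $\mathcal C_1$ by Lemma 1. Fix a compact neighborhood $\mathcal N$ of $\mathcal C_1$ inside it. Then $g>0$ on $(\mathcal N\setminus\mathcal A_1)\times\mathbb R$, and the minimum of $f$ on the boundary of $\mathcal N$ exceeds $\overline f$.

**Theorem 2** *Under Assumptions 1 and 2, for each $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-solution with $x(0)\in\mathcal C_1$ satisfies, throughout its domain, $x(t)\in\mathcal N$ and*

$$f(x(t))\le\max\{\underline f,\ f(x(0))-\varepsilon t\}+\eta. \tag{10}$$

**Proof.** Decrease $\eta$ so that $f>\overline f+\eta$ on the boundary of $\mathcal N$. Then (10) prevents $x(t)$ from reaching that boundary, so it suffices to prove (10) when $x([0,t])\subset\mathcal N$. Fix $\nu\in(0,\nu_0]$ so small that $V:=V_\nu$ satisfies $f-\eta/2\le V\le f$ on $\mathcal N\times\mathbb R$.

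Suppose the claim fails for each $\varepsilon_i=1/i$, along a solution $q_i$ at a time $t_i$. With $\psi_i(s):=V(q_i(s))+\varepsilon_is$, this gives

$$V(q_i(t_i))>\underline f+\eta/2,\qquad \psi_i(t_i)>\psi_i(0)+\eta/2.$$

Let $s_i$ maximize $\psi_i$ on $[0,t_i]$. The $q_i$ and $\psi_i$ have a common Lipschitz constant on these intervals, so the second inequality keeps $s_i$ away from zero. The first gives $V(q_i(s_i))\ge V(q_i(t_i))>\underline f+\eta/2$. After shifting angles by multiples of $2\pi$ and passing to a subsequence, $q_i(s_i)$ converges to a point $p\in(\mathcal N\setminus\mathcal A_1)\times\mathbb R$. Thus $g(p)>0$.

Now step back by the time $h_i:=(|q_i(s_i)-p|+\varepsilon_i)^{1/2}$. It tends to zero, so $h_i<s_i$ for large $i$. For each $\delta>0$ and large $i$, upper semicontinuity puts $\dot q_i$ in the closed convex set $G(p)+\delta\overline{\mathcal B}$ almost everywhere on $[s_i-h_i,s_i]$. The mean of $\dot q_i$ over this interval lies in the same set. Along a subsequence, these means therefore converge to some $w\in G(p)$, and

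$$q_i(s_i)=p+o(h_i),\qquad q_i(s_i-h_i)=p-h_iw+o(h_i).$$

Since $V$ is Lipschitz near $p$, Lemma 2 yields

$$\psi_i(s_i-h_i)-\psi_i(s_i)\ge h_i\big(a\nu g(p)^2-\varepsilon_i\big)+o(h_i).$$

This is positive for large $i$, contradicting the choice of $s_i$. ■

### 5.3 The finite difference algorithm

**Finite difference minimization algorithm** [14, §5.2]**:** Suppose $\omega$ has rank at most one. At step $k$, choose $\tau_k>0$, numbers $\lambda_{1,k}\ne\lambda_{2,k}$, and a vector $v_k$ with $v_kv_k^T=\omega(\varphi_k)$. Set

$$x_{k+1}=x_k-\tau_k\,\frac{f(x_k+\lambda_{1,k}v_k)-f(x_k+\lambda_{2,k}v_k)}{\lambda_{1,k}-\lambda_{2,k}}\,v_k,\qquad \varphi_{k+1}\in\varphi_k+\tau_k[a,b].$$

(Equation (35) of [14] prints $v_k=\omega(\varphi_k)$. The relation above is the one used in its equation (37).) Let $t_k:=\tau_0+\dots+\tau_{k-1}$.

**Theorem 3** *Under Assumptions 1 and 2, for each $\eta\in(0,\overline f-\underline f]$ there are $\varepsilon,\delta>0$ with the following property. If $x_0\in\mathcal C_1$, and $\tau_k\le\delta$ and $|\lambda_{j,k}v_k|\le\delta$ for $j=1,2$ and all $k$, then the algorithm satisfies*

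$$f(x_k)\le\max\{\underline f,\ f(x_0)-\varepsilon t_k\}+\eta\qquad\forall k\geq0. \tag{11}$$

*In particular, if $\sum_k\tau_k=\infty$, the iterates enter $\mathcal L_\eta$ and remain there. If also $\tau_k\to0$ and $\lambda_{j,k}\to0$, then $|x_k|_{\mathcal A_1}\to0$.*

**Proof.** Take $\varepsilon$ from Theorem 2. Let $L$ bound $G$ on $(\mathcal N+\overline{\mathcal B})\times\mathbb R$, and put $\delta:=\min\{1,\varepsilon/(1+L)\}$. By the mean value theorem, the difference quotient equals $v_k^T\xi_k$ for some $\xi_k\in\partial f(x_k+\delta\overline{\mathcal B})$. So $q_k:=(x_k,\varphi_k)$ satisfies

$$q_{k+1}\in q_k+\tau_k\,G(q_k+\delta\overline{\mathcal B}).$$

Let $q(\cdot)$ be the piecewise linear curve with $q(t_k)=q_k$. If $x_k\in\mathcal N$, then on $(t_k,t_{k+1})$ we have $|q(t)-q_k|\le L\delta$, and hence $\dot q(t)\in G(q(t)+\varepsilon\overline{\mathcal B})$. By induction and Theorem 2, every $x_k$ lies in $\mathcal N$ and $q(\cdot)$ is an $\varepsilon$-solution. Now (10) gives (11).

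By (11), $x_k\in\mathcal L_\eta\subset\mathcal C_1$ whenever $t_k\ge(\overline f-\underline f)/\varepsilon$. For the last claim, apply this conclusion to tails of the sequence with arbitrarily small $\eta$. ■

## 6 On the relation to earlier proofs

In [14], the proof of Theorem 1 selects measurable generalized gradients along a trajectory. It shows that the integral bound (3) survives perturbation of $x$, that displacements over a period tend to zero, and that an accumulation point then yields a divergent integral. Lemma 2 replaces these steps. Excitation is only ever tested at a fixed $x$, with step functions.

The larger saving is in Theorem 3. The route in [14] needs the converse Lyapunov theory of [15]. The tracking route needs limits of sequences of curves and a proof that those limits solve the inclusion. Section 5.2 takes limits only of points and vectors in $\mathbb R^{n+1}$. It uses neither Theorem 1 nor any exact solution of (1).

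Nothing is lost by replacing GPE with $g$. By (4) and (6), the integral in (3) is at least $M^{-1}\int_0^{2\pi}\ell(x,\theta)^2d\theta$. Together with the proof of Lemma 1, this shows that (3) holds at $x$ for some $\kappa>0$ exactly when $g(x,\cdot)>0$.

The general results on arbitrary inclusions recalled in [14, §3] are neither used nor reproved. Our initial set is $\mathcal C_1$, the region that [14, Proposition 1] places in the basin. As in [14], no explicit value is obtained for the step size threshold.

## 7 Conclusion

Under Assumptions 1 and 2, the function $f-\nu g^2$ decreases along (1) at rate at least $a\nu g^2$ for small $\nu$. This one inequality proves Teel's stability theorem and the convergence of his finite difference algorithm, with no converse Lyapunov theorem, invariance principle or compactness theorem for trajectories. Other Lyapunov arguments for subgradient dynamics, such as those in [3], might be shortened in the same way.
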